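\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\TN}{\widetilde{\mathscr{T}}_N}
\newcommand{\Un}{\mathscr{U}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\begin{center}
{\Large \textbf{Minimax testing of many distributions by the generalized maximum mean discrepancy under a budget of kernel evaluations}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We study tests of equality of any number $s\geq2$ of distributions, from independent samples of any sizes $n_j\geq 2$, when the data are accessed only through $N$ adaptively chosen kernel evaluations. For every bounded kernel, we construct an unbiased estimator of the normalized squared generalized maximum mean discrepancy which, up to logarithmic factors in $N$, detects values of order
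\[
\Big(\sum_j w_j^2n_j^{-2}\Big)^{1/2}+N^{-1/2}\sum_j w_jn_j^{-1/2}+N^{-3/4},
\]
where the $w_j$ are given by the weights of the discrepancy. For the linear and Gaussian kernels on the unit ball of an infinite-dimensional Hilbert space, no test does better in the worst case, again up to logarithmic factors. In that setting, $s$ equally weighted samples of equal size, with $n$ observations in all, need about $\max(n,n^{4/3}s^{-2/3})$ evaluations for the optimal rate. The estimator is asymptotically normal under the null hypothesis and local alternatives if the budget is large enough, no sample dominates and the covariance operators stay away from zero.

\bigskip

\noindent\textbf{AMS subject classifications: }62G10, 62C20, 68Q17, 46E22.

\noindent\textbf{Key words:} Generalized maximum mean discrepancy; Many samples; Minimax separation; Query complexity; Asymptotic normality.

\section{Introduction}

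\noindent The maximum mean discrepancy of Gretton et al. (2012) compares two distributions through a kernel. Balogoun et al. (2018) extended it to $s$ distributions as the generalized maximum mean discrepancy (GMMD). Following Ahmad (1993), Balogoun et al. (2020) then reweighted its empirical version so that the null limit is normal. Their statistic uses all pairs among the $n$ observations, and its null fluctuations have order $n^{-1/2}$ instead of $n^{-1}$. Also, $s$ is fixed. One would like to know how small a GMMD can be detected, and at what cost, when the samples are numerous and of unequal sizes. Tests with growing $s$ were studied by Zhan and Hart (2014) and Kim (2021), without a constraint on computation. Work on such constraints has centered on two samples. Block and incomplete statistics trade power for time (Ramdas et al., 2015; Schrab et al., 2022), and need quadratic time to reach the optimal rate (Domingo-Enrich et al., 2023). Subquadratic tests with the optimal rate exist under conditions on the tails or on the spectrum (Domingo-Enrich et al., 2023; Carrell et al., 2025; Chatalic et al., 2025), and for certain product kernels in low dimension (Choi et al., 2026).

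We determine the minimax separation as a function of $s$, the sample sizes, the weights and the number $N$ of kernel evaluations, up to a power of $\log N$ in the budget. The upper bound holds for every bounded kernel and all distributions. The lower bound holds for the linear and Gaussian kernels in infinite dimension, against all adaptive procedures that see the data only through the kernel. With many samples, a regime appears in which the best test reads only part of the data, and an evaluation is worth more in a large sample than in a small one. Moreover, with weights proportional to the sample sizes, a nearly linear budget gives the optimal rate as soon as $s\geq\sqrt n$.

The proofs rest on two results. Lemma \ref{lemZ} gives an unbiased estimator of the squared norm of a mean, from $\nu$ bounded vectors, whose expected cost is bounded and whose variance at zero is $1/\nu$ up to logarithms. It combines thresholding with averaged Kaczmarz iterations (Strohmer and Vershynin, 2009; Bach and Moulines, 2013) and randomized telescoping (Rhee and Glynn, 2015) in two indices (Haji-Ali et al., 2016). All scales receive the same effort, as in Levin's strategy (see Goldreich, 2017). Lemma \ref{lemH} shows that one Gaussian Gram matrix hides every perturbation with small rows from adaptive queries. Its proof borrows the use of two opposite deformations from statistical mechanics (Pfister, 1981; Richthammer, 2007). Section 2 sets up the problem, Section 3 contains the estimator and the theorems, and Section 4 the proofs.

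\section{The GMMD and the budget}

\noindent Let $\mathcal H$ be a reproducing kernel Hilbert space on a metric space $\mathcal X$, with kernel $K$, and put $\phi(x)=K(x,\cdot)$. For $1\leq j\leq s$, let $X^{(j)}_1,\cdots,X^{(j)}_{n_j}$ be i.i.d. with law $\mathbb P_j$, and put $n=\sum_jn_j$. We assume:

\bigskip

\noindent$(\mathscr A_1):$ $\mathcal H$ is separable, $K$ is measurable and $\sup_xK(x,x)\leq1$.

\medskip

\noindent$(\mathscr A_2):$ $s\geq2$, the samples are independent, and $n_j\geq2$ for all $j$.

\bigskip

\noindent Write $m_j=\E\phi(X_1^{(j)})$, and let $\eta_1,\cdots,\eta_s$ be positive weights with sum $1$. The squared GMMD is $\sum_{j\neq\ell}\eta_\ell\|m_j-m_\ell\|^2$. We divide it by $s-1$ and work with
\[
\T=\sum_{j\neq\ell}q_{j\ell}\|m_j-m_\ell\|^2,\qquad q_{j\ell}=\frac{\eta_\ell}{s-1},
\]
so that $q$ is a probability on ordered pairs. The share of sample $j$ is
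\[
w_j=\frac12\sum_{\ell:\ell\neq j}(q_{j\ell}+q_{\ell j})=\frac{1+(s-2)\eta_j}{2(s-1)},\qquad\sum_jw_j=1 .
\]
The null hypothesis is $\mathscr H_0:\mathbb P_1=\cdots=\mathbb P_s$. Fix $\alpha\in]0,1/10]$.

\bigskip

\noindent\textbf{Definition 1.} \textsl{A procedure has budget $N$ if it uses the data only through at most $N$ values $K(X^{(j)}_i,X^{(\ell)}_p)$. It may be randomized, may choose each pair in view of the earlier values, and may do any amount of other computation. The minimax separation $\varepsilon^\ast(N)$ is the infimum of the $\varepsilon>0$ for which some test with budget $N$ rejects with probability at most $\alpha$ whenever $\mathscr H_0$ holds, and at least $1-\alpha$ whenever $\T\geq\varepsilon$.}

\bigskip

\noindent Methods that read the coordinates of the observations are outside this definition. The results are expressed through
\[
\varepsilon_0=\Big(\sum_{j=1}^s\frac{w_j^2}{n_j^2}\Big)^{1/2},\qquad
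\beta=\sum_{j=1}^s\frac{w_j}{\sqrt{n_j}},\qquad
\psi(t)=\varepsilon_0+\frac{\beta}{\sqrt t}+\frac1{t^{3/4}}\quad(t>0).
\]
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Estimation of GMMD and minimax separation}

\noindent The complete unbiased estimator of $\T$ is
\[
\Un=\sum_{j\neq\ell}q_{j\ell}\big\{U_j+U_\ell-2\ip{\widehat m_j}{\widehat m_\ell}\big\},
\]
where $\widehat m_j$ is the mean of the $\phi(X_i^{(j)})$ and $U_j$ is the mean of $K(X^{(j)}_i,X^{(j)}_p)$ over $i\neq p$. We approximate it by an average of $N$ cheap random terms.

\bigskip

\noindent We first attach a random variable $Z$ to vectors $\xi_1,\cdots,\xi_\nu$ of the unit ball of $\mathcal H$, $\nu\geq2$. If $\nu<8$, put $Z=\ip{\xi_1}{\xi_2}$. Otherwise, let $L\geq1$ be the largest integer with $2^{L+2}\leq\nu$, and rename the first $2^{L+2}$ vectors $x_1,\cdots,x_{2^L}$, $y_1,\cdots,y_{2^L}$, $z_1,\cdots,z_{2^{L+1}}$. Define the contractions
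\[
A_0=I,\qquad A_k=(I-z_k\otimes z_k)A_{k-1},\qquad B_a=2^{-a}\sum_{k=2^a-1}^{2^{a+1}-2}A_k\quad(0\leq a\leq L).
\]
Let $\bar x_b$ and $\bar y_b$ be the means of the first $2^b$ vectors $x_i$ and $y_i$. For $0\leq a\leq b\leq L$, put
\[
Y_{a,b}=\ip{\bar x_b}{D_{a,b}\,\bar y_b},\qquad D_{a,b}=B_a-B_{a+1}\ \textrm{ if }a<b,\qquad D_{b,b}=B_b .
\]
Since $B_0=I$, we have $\sum_{a\leq b}Y_{a,b}=\ip{\bar x_b}{\bar y_b}$. All rows of this array but the last are thresholded:
\[
\widehat Y_{a,b}=Y_{a,b}\mathbf 1\{|Y_{a,b}|>\tau_{a,b}\}\ \ (b<L),\qquad\widehat Y_{a,L}=Y_{a,L},\qquad\tau_{a,b}=\frac{C_0L^{3/2}}{2^{b+a/2}},
\]
where $C_0\geq1$ is an absolute constant fixed in the proof of Lemma \ref{lemZ}. For $0\leq a\leq b<L$, put
\[
\Delta_{a,b}=\widehat Y_{a,b+1}-\widehat Y_{a,b}\ \ (a<b),\qquad
\Delta_{b,b}=\widehat Y_{b,b+1}+\widehat Y_{b+1,b+1}-\widehat Y_{b,b}.
\]
As $|Y_{0,0}|\leq1$, we have $\widehat Y_{0,0}=0$, and therefore
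\begin{equation}\label{tele}
\sum_{0\leq a\leq b<L}\Delta_{a,b}=\ip{\bar x_L}{\bar y_L}.
\end{equation}
Independently of the vectors, select the index $(a,b)$ with probability $\pi_{a,b}=L^{-2}2^{-a-b}$ and put $Z=\Delta_{a,b}/\pi_{a,b}$. With the remaining probability, put $Z=0$.

\bigskip

\noindent Now draw an ordered pair $j\neq\ell$ with probability
\[
p_{j\ell}=q_{j\ell}\Big(\frac12+\frac{g_{j\ell}}{4\beta}\Big),\qquad g_{j\ell}=n_j^{-1/2}+n_\ell^{-1/2}.
\]
These numbers sum to $1$ because $\sum q_{j\ell}g_{j\ell}=2\beta$. With $\nu=\min(n_j,n_\ell,N)$, draw $X_1,\cdots,X_\nu$ from sample $j$ and $X'_1,\cdots,X'_\nu$ from sample $\ell$, uniformly without replacement. Form $Z$ from the vectors $\xi_i=\{\phi(X_i)-\phi(X'_i)\}/2$, and put $H=4Zq_{j\ell}/p_{j\ell}$. Only the observations that enter the selected $\Delta_{a,b}$ need actually be drawn. Our estimator $\TN$ is the mean of $N$ copies of $H$ that are independent given the data.

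\begin{thm}\label{t1}
Suppose that $(\mathscr A_1)$ and $(\mathscr A_2)$ are satisfied, and let $N\geq3$. In expectation, $\TN$ takes at most $CN$ kernel evaluations and $C\{s+N\log(sN)\}$ other operations. Its conditional mean given the data is $\Un$, so it is unbiased for $\T$, and
\begin{equation}\label{mc}
\E(\TN-\Un)^2\leq C\,\frac{\log^6N}{N}\Big(\beta^2+\T^{2/3}+\frac1N\Big).
\end{equation}
Moreover, with $\bar\psi=\psi(N/\log^6N)$,
\begin{equation}\label{mse}
\E(\TN-\T)^2\leq C\,\bar\psi\,(\bar\psi+\T).
\end{equation}
\end{thm}

\noindent The main result is that, in general, no procedure improves on this.

\begin{thm}\label{t2}
There are constants $N_\alpha$ and $C_\alpha$, depending only on $\alpha$, such that the following holds under $(\mathscr A_2)$ for all $N\geq N_\alpha$, all $s$, all sample sizes and all weights.

\smallskip
\noindent (i) For every kernel satisfying $(\mathscr A_1)$,
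\[
\varepsilon^\ast(N)\leq C_\alpha\,\psi(N/\log^6N).
\]
(ii) If $\mathcal X$ is the closed unit ball of an infinite-dimensional separable Hilbert space, and $K(x,y)=\ip xy$ or $K(x,y)=\exp(-\|x-y\|^2/2)$, then
\[
\varepsilon^\ast(N)\geq c\,\psi(N\log^6N).
\]
\end{thm}

\noindent\textbf{Remark 1.} No logarithm multiplies $\varepsilon_0$. For the kernels in (ii), $\varepsilon_0$ is thus the minimax rate with an unlimited budget, and the budget that is necessary and sufficient to reach it is, up to logarithmic factors,
\[
N^\ast=\max\big(\beta^2\varepsilon_0^{-2},\ \varepsilon_0^{-4/3}\big).
\]
The Cauchy--Schwarz inequality gives $\beta^2\leq n\varepsilon_0^2$. If $\eta_j=n_j/n$, then $w_j\geq\eta_j/2$ gives $\varepsilon_0\geq\sqrt s/(2n)$. Hence $N^\ast\leq Cn$ whenever $s\geq\sqrt n$, whatever the sample sizes. If $n_j=n/s$ and $\eta_j=1/s$, then
\[
\psi(N)=\frac{\sqrt s}{n}+\sqrt{\frac{s}{nN}}+\frac1{N^{3/4}},\qquad N^\ast=\max\big(n,\ n^{4/3}s^{-2/3}\big),
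\]
so the threshold $s=\sqrt n$ is sharp up to logarithms. For $s>\sqrt n$ there are three regimes: the third term of $\psi$ dominates for $N\leq(n/s)^2$, the second for $(n/s)^2\leq N\leq n$, and the first for $N\geq n$. By comparison, a Monte Carlo error of order $N^{-1/2}$ falls to $\varepsilon_0$ only at $N=n^2/s$.

\bigskip

\noindent\textbf{Remark 2.} The same rate governs estimation. Since $(\sqrt x-\sqrt y)^2$ is at most $\min\{|x-y|,(x-y)^2/y\}$, (\ref{mse}) shows that $\max(\TN,0)^{1/2}$ estimates $\T^{1/2}$ with mean squared error at most $C\bar\psi$. Conversely, an estimator of $\T^{1/2}$ with budget $N$ whose squared error is at most $\varepsilon$ with probability at least $1-\alpha$, for all distributions, yields a test showing that $\varepsilon^\ast(N)\leq4\varepsilon$.

\bigskip

\noindent With many samples, a normal limit needs no reweighting, as Zhan and Hart (2014) found for a complete statistic. This remains true for $\TN$. Consider a sequence of problems in which $s$, $n_j$, $\eta_j$, $\mathbb P_j$ and $N\geq3$ may all vary. Let $\mathcal C_j$ be the covariance operator of $\phi(X^{(j)}_1)$, let $\|\cdot\|_\HS$ be the Hilbert--Schmidt norm, and assume:

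\bigskip

\noindent$(\mathscr A_3):$ $\max_j(w_j/n_j)=o(\varepsilon_0)$, $\ \liminf\min_j\|\mathcal C_j\|_\HS>0$, and $N/(N^\ast\log^6N)\rightarrow+\infty$.

\bigskip

\noindent For equal sizes and weights, the first condition means $s\rightarrow+\infty$. Put
\[
\sigma^2=8\sum_{j=1}^s\frac{w_j^2\,\|\mathcal C_j\|_\HS^2}{n_j(n_j-1)} .
\]
Define $\widehat\sigma^2$ by replacing every $\|\mathcal C_j\|^2_\HS$ with the mean of
$\frac14\ip{\phi(X)-\phi(X')}{\phi(X'')-\phi(X''')}^2$
over $\min(N,\lfloor n/4\rfloor)$ disjoint quadruples of the pooled sample, chosen in advance.

\begin{thm}\label{t3}
Suppose that $(\mathscr A_1)$ to $(\mathscr A_3)$ are satisfied. If $\T=O(\varepsilon_0)$, in particular under $\mathscr H_0$, then $(\TN-\T)/\sigma$ converges in distribution to $\mathcal N(0,1)$. The test that rejects when $\TN>z_{1-\alpha}\widehat\sigma$, where $z_{1-\alpha}$ is the standard normal quantile, has asymptotic level $\alpha$. Its power tends to $1$ if $\T/\varepsilon_0\rightarrow+\infty$.
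\end{thm}

\section{Proofs}

\subsection{Preliminary results}

\noindent We use Bernstein's inequality in Hilbert space (Pinelis, 1994). If $\zeta_1,\cdots,\zeta_p$ are i.i.d. and centered, with $\|\zeta_1\|\leq R$ and $\E\|\zeta_1\|^2\leq v^2$, then for $u>0$, with probability at least $1-2e^{-u}$,
\begin{equation}\label{bern}
\Big\|\frac1p\sum_{i=1}^p\zeta_i\Big\|\leq C\Big(v\sqrt{\frac up}+R\,\frac up\Big).
\end{equation}
The left side never exceeds $R$, so it is also at most $CR\sqrt{u/p}$ with that probability. Let $U_j^\circ$ be defined like $U_j$, with $\phi-m_j$ in place of $\phi$, and put $\gamma=\max_j(w_j/n_j)\leq\varepsilon_0$. The first lemma is a standard Hoeffding decomposition.

\begin{lem}\label{lemU}
Under $(\mathscr A_1)$ and $(\mathscr A_2)$, $\Un-\T=2\sum_jw_jU_j^\circ+R_n$, where $\E R_n^2\leq C\gamma(\gamma+\T)$. The $U_j^\circ$ are independent and centered, with variances $2\|\mathcal C_j\|_\HS^2/\{n_j(n_j-1)\}$ and $\E(U_j^\circ)^4\leq Cn_j^{-4}$. In particular, $\E(\Un-\T)^2\leq C\varepsilon_0(\varepsilon_0+\T)$.
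\end{lem}

\noindent\textit{Proof.} Put $e_j=\widehat m_j-m_j$ and $\bar q_{j\ell}=q_{j\ell}+q_{\ell j}$. From $U_j=\|m_j\|^2+2\ip{m_j}{e_j}+U_j^\circ$ we get the decomposition, with
\[
R_n=2\sum_j\Big\langle e_j,\sum_{\ell:\ell\neq j}\bar q_{j\ell}(m_j-m_\ell)\Big\rangle-2\sum_{j<\ell}\bar q_{j\ell}\ip{e_j}{e_\ell}.
\]
The summands are centered and uncorrelated, and $\mathrm{tr}\,\mathcal C_j\leq1$. By the Cauchy--Schwarz inequality, the first sum contributes at most
$8\sum_j(w_j/n_j)\sum_\ell\bar q_{j\ell}\|m_j-m_\ell\|^2\leq16\gamma\T$
to $\E R_n^2$. Since $2w_j\geq\max\{\eta_j,1/(s-1)\}$, we have $\bar q_{j\ell}\leq8w_jw_\ell$. So the second sum contributes at most $C(\sum_jw_j^2/n_j)^2\leq C\gamma^2$. The variance of $U_j^\circ$ follows from the orthogonality of its terms for distinct unordered pairs. Finally, $|U_j^\circ|\leq(n_j\|e_j\|^2+4)/(n_j-1)$, and $\E\|e_j\|^8\leq Cn_j^{-4}$ by (\ref{bern}). \hfill$\Box$

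\begin{lem}\label{lemZ}
Let $\xi_1,\cdots,\xi_\nu$, $\nu\geq2$, be i.i.d. in the unit ball of $\mathcal H$, with mean $\mu$, and put $\delta=\|\mu\|^2$. Then $Z$ takes at most $C$ inner products $\ip{\xi_i}{\xi_{i'}}$ and arithmetic operations in expectation, $\E Z=\delta$, and
\[
\E Z^2\leq C(\log\nu)^6\big(\delta^{2/3}+\nu^{-1}\big).
\]
\end{lem}

\noindent\textit{Proof.} The case $\nu<8$ is immediate, so let $\nu\geq8$. Unbiasedness follows from (\ref{tele}). For the cost, note that
\[
A_k\bar y_b=\bar y_b-\sum_{i\leq k}c_iz_i,\qquad c_i=\ip{z_i}{\bar y_b}-\sum_{i'<i}c_{i'}\ip{z_i}{z_{i'}}.
\]
Hence all the numbers $\ip{\bar x_b}{(A_k-I)\bar y_b}$ that enter $Y_{a,b}$, for which $k<2^{a+2}$, are obtained at cost $C2^{a+b}$. They determine $Y_{a,b}$ if $a<b$. If $a=b$ we also need $\ip{\bar x_b}{\bar y_b}$, at cost $C4^b$. The expected cost is therefore at most $C\sum\pi_{a,b}2^{a+b}\leq C$.

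For the second moment, put $\Sigma=\E(\xi_1\otimes\xi_1)$. It has trace at most $1$ and dominates the covariance of $\xi_1$. With $D=D_{a,b}$, write $Y_{a,b}=t_{a,b}+F_{a,b}+Q_{a,b}$, where
\begin{gather*}
t_{a,b}=\ip\mu{D\mu},\qquad F_{a,b}=\ip{\bar x_b-\mu}{D\mu}+\ip{D^\ast\mu}{\bar y_b-\mu},\\
Q_{a,b}=\ip{\bar x_b-\mu}{D(\bar y_b-\mu)}.
\end{gather*}
Since $\|D\|\leq2$, we have $|t_{a,b}|\leq2\delta$.

First, we bound $F_{a,b}$. For any $v\in\mathcal H$,
\begin{equation}\label{drop}
\|A_kv\|^2-\|A_{k+1}v\|^2\geq\ip{z_{k+1}}{A_kv}^2 .
\end{equation}
Given $z_1,\cdots,z_k$, the right side has mean $\|\Sigma^{1/2}A_kv\|^2$. Thus $\sum_k\E\|\Sigma^{1/2}A_k\mu\|^2\leq\delta$. The same holds for $A_k^\ast$, which has the law of $A_k$. By convexity, $\E\|\Sigma^{1/2}B_a\mu\|^2$ and $\E\|\Sigma^{1/2}B_a^\ast\mu\|^2$ are at most $2^{-a}\delta$. Consequently
\begin{equation}\label{F}
\E F_{a,b}^2\leq C\,2^{-a-b}\delta .
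\end{equation}

Secondly, we bound $Q_{a,b}$. Put
\[
h_k=\|\Sigma^{1/2}A_k\Sigma^{1/2}\|_\HS^2,\qquad d_k=\|A_k\Sigma^{1/2}\|_\HS^2-\|A_{k+1}\Sigma^{1/2}\|_\HS^2 .
\]
By (\ref{drop}), $d_k\geq0$, $\sum_kd_k\leq1$ and $\E(d_k|z_1,\cdots,z_k)\geq h_k$. As $e^{-x}\leq1-x/2$ on $[0,1]$, the partial products of the $\exp(h_k/2-d_k)$ form a supermartingale. Hence $\E\exp(\sum_kh_k/2)\leq e$. Take $u=3L$. With probability at least $1-e^{-u}$ we have $\sum_kh_k\leq2u+2$, and then, by convexity,
\[
\|\Sigma^{1/2}D_{a,b}\Sigma^{1/2}\|_\HS^2\leq Cu2^{-a}\quad\textrm{for all }a\leq b .
\]
Fix such $z_i$, and put $p=2^b\geq2^a$ and $v=D(\bar y_b-\mu)$. Two applications of (\ref{bern}) give $\|v\|\leq C\sqrt{u/p}$ and $\|\Sigma^{1/2}v\|\leq Cu(p2^a)^{-1/2}$. A third one, to the variables $\ip{x_i-\mu}v$ given $v$, yields
\[
|Q_{a,b}|\leq C\Big(\|\Sigma^{1/2}v\|\sqrt{\frac up}+\|v\|\frac up\Big)\leq\frac{Cu^{3/2}}{p\,2^{a/2}} .
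\]
These bounds fail with probability at most $6e^{-u}$ in all. So we can fix $C_0$ such that the event $\mathcal G=\{|Q_{a,b}|\leq\tau_{a,b}/2\textrm{ for all }a\leq b\}$ has probability at least $1-CL^28^{-L}$.

Thirdly, we bound $\Delta_{a,b}$ on $\mathcal G$. Put $\tau=\tau_{a,b}$. The increment $\Delta_{a,b}$ involves at most three entries of the array, and their thresholds lie in $[\tau/3,\tau]$. Let $F^\ast$ be the sum of the absolute values of their $F$ terms. Their $t$ terms cancel, because $D_{a,b+1}=D_{a,b}$ for $a<b$ and $D_{b,b+1}+D_{b+1,b+1}=D_{b,b}$. Thresholding moves an entry by at most $\tau$, so $|\Delta_{a,b}|\leq F^\ast+5\tau$. Moreover, if $b<L-1$, $\tau>24\delta$ and $F^\ast\leq\tau/12$, then none of these entries exceeds its threshold and $\Delta_{a,b}=0$. Therefore, on $\mathcal G$,
\[
\Delta_{a,b}^2\leq C(F^\ast)^2+C\tau^2\,\mathbf 1\{b=L-1\textrm{ or }\tau\leq24\delta\}.
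\]
Now $2^{a+b}\tau^2=C_0^2L^32^{-b}$. Since $\tau\geq2^{-3b/2}$, the inequality $\tau\leq24\delta$ forces $2^{-b}\leq C\delta^{2/3}$. Outside $\mathcal G$ we use $|\Delta_{a,b}|\leq4$. With (\ref{F}), we obtain
\[
\E Z^2=L^2\sum_{a\leq b<L}2^{a+b}\,\E\Delta_{a,b}^2
\leq CL^2\big\{L^2\delta+L^4(\delta^{2/3}+2^{-L})+4^LL^28^{-L}\big\}.
\]
This proves the lemma, because $\delta\leq1$ and $2^{-L}\leq8/\nu$. \hfill$\Box$

\bigskip

\noindent In the next lemma, an algorithm reads entries of a symmetric matrix one at a time, diagonal entries included. Its transcript is the list of its queries and of the answers.

\begin{lem}\label{lemH}
For each $N\geq3$ there is a centered Gaussian law $\Gamma_N$ on a Euclidean space with the following properties as $N\rightarrow+\infty$.

\smallskip
\noindent (a) For some $a_N\leq C\log^2N$, the squared norms of $2N$ independent vectors of law $\Gamma_N$ are all at most $a_N$ with probability tending to $1$.

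\smallskip
\noindent (b) Let $\mathcal I$ be a finite set, let $(f_i)_{i\in\mathcal I}$ be i.i.d. with law $\Gamma_N$, and let $\Theta$ be a nonrandom symmetric matrix such that
\begin{equation}\label{rows}
\sum_{j\in S}\Theta_{ij}^2\leq\frac1{N\log^2N}\quad\textrm{for all }i\in\mathcal I\textrm{ and }S\subset\mathcal I\textrm{ with }|S|\leq2\sqrt N .
\end{equation}
Run an adaptive randomized algorithm with at most $N$ queries on $(\ip{f_i}{f_j})$ and on $(\ip{f_i}{f_j}+\Theta_{ij})$. The total variation distance between the laws of the two transcripts tends to $0$, uniformly in $\mathcal I$, $\Theta$ and the algorithm.
\end{lem}

\noindent\textit{Proof.} The law has independent blocks at every dyadic scale. A vector that is queried about $d$ times absorbs its part of the perturbation by moving in the blocks of scale $d$. Throughout, $N$ is large.

\medskip

\noindent\textit{Step 1: the law.} Put $M=2N$, $\lambda=\log M$, $J=\lceil20\lambda\rceil$ and $r_d=\lceil100\lambda\rceil d$. Let $d$ range over the powers of $2$ in $[1,M]$. A vector $f_i$ of law $\Gamma_N$ consists of independent blocks $x_i^{d,k}\sim\mathcal N(0,I_{r_d}/r_d)$, for all $d$ and $1\leq k\leq J$, and of a last block $x_i^\ast\sim\mathcal N(0,I_{r_M}/r_M)$.

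Conditioning on its random seed, we may suppose that the algorithm is deterministic. We may also suppose that it never repeats a query. It touches at most $M$ elements of $\mathcal I$, which we number in order of first appearance and call vertices. Since the vectors are i.i.d., the law of either transcript is unchanged if we draw $f_1,\cdots,f_M$ in advance and give $f_i$ to vertex $i$. The matrix $G=(\ip{x_i^\ast}{x_j^\ast})_{i,j\leq M}$ has the Wishart density, proportional to
\begin{equation}\label{wish}
(\det G)^{(r_M-M-1)/2}\exp(-r_M\,\mathrm{tr}\,G/2)
\end{equation}
on positive definite matrices. We take $\omega=((x_i^{d,k}),G)$ as the sample point, and denote its density by $\varphi$. The unperturbed answers are
\[
W_{ij}(\omega)=\sum_{d,k}\ip{x_i^{d,k}}{x_j^{d,k}}+G_{ij}.
\]

Let $\Omega_0$ be the open set on which the spectrum of $G$ lies in $]1/4,4[$ and, for all $d$, $k$ and nonempty $S$ with $|S|\leq2d$, the matrix with columns $(x_j^{d,k})_{j\in S}$ has its singular values in $]1/2,2[$. An $r\times m$ matrix, $m\leq r$, with independent $\mathcal N(0,1/r)$ entries has all its singular values within $\sqrt{m/r}+t$ of $1$ with probability at least $1-2e^{-rt^2/2}$ (Davidson and Szarek, 2001). Take $t=1/4$, and note that there are at most $M^{2d}$ sets $S$. A union bound gives $\Pr(\Omega_0)\rightarrow1$. This proves (a), with $a_N$ equal to four times the number of blocks.

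\medskip

\noindent\textit{Step 2: a deformation for fixed queries.} Call a sequence of queries a design, and fix one. It defines a graph $E$ on $\{1,\cdots,M\}$ with at most $N$ edges, loops allowed. Put
\[
S_i=\{j:\{i,j\}\in E\},\qquad T_d=\{i:d\leq|S_i|<2d\},
\]
so that $\sum_dd\,|T_d|\leq M$. Each edge is owned by the endpoint whose class $T_d$ has the smaller $d$, ties going to the smaller vertex. At most $M/d$ vertices have $|S_j|\geq d$. Hence a vertex of $T_d$ owns at most
\begin{equation}\label{own}
\min(2d,M/d)\leq2\sqrt N
\end{equation}
edges. For a real array $u$ on $E$, let $|u|_i$ be the Euclidean norm of its entries on the edges owned by $i$.

Consider one block $x=(x_i^{d,k})_{i\leq M}$ of a point of $\Omega_0$. Let $u$ be supported on the edges owned by $T_d$, with $|u|_i\leq\rho\leq c_0/\sqrt d$ for all $i$, where $c_0$ is a small absolute constant. For $i\in T_d$, let $\mathbf X_i$ have columns $(x_j)_{j\in S_i}$. Define $\tilde u_i\in\mathbb R^{S_i}$ as follows: its coordinate $j$ is $u_{ij}$ if $j\neq i$ and $i$ owns $\{i,j\}$, it is $u_{ii}/2$ if $j=i$, and it is $0$ otherwise. Put
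\[
V_i=\mathbf X_i(\mathbf X_i^\top\mathbf X_i)^{-1}\tilde u_i\quad(i\in T_d),\qquad V_i=0\quad(i\notin T_d).
\]
Then $\|V_i\|\leq2\rho$, and $\mathbf X_i^\top V_i=\tilde u_i$ for $i\in T_d$. So, for every edge of $E$,
\begin{equation}\label{newton}
\ip{x_i+V_i}{x_j+V_j}=\ip{x_i}{x_j}+u_{ij}-u'_{ij},\qquad u'_{ij}=-\ip{V_i}{V_j}.
\end{equation}
The array $u'$ is supported on the edges inside $T_d$, and $|u'|_i\leq4\rho^2\sqrt{2d}\leq\rho/2$.

Regard the $x_j$ with $j\notin T_d$, which do not move, as parameters. On matrices with singular values in $]1/2,2[$, the map $\mathbf X\mapsto\mathbf X(\mathbf X^\top\mathbf X)^{-1}$ is $C$-Lipschitz, by the identity $P^{-1}-P'^{-1}=P^{-1}(P'-P)P'^{-1}$. Each $j\in T_d$ belongs to fewer than $2d$ sets $S_i$. Hence $x\mapsto V$ is Lipschitz with constant $C\rho\sqrt d\leq1/2$, and $x\mapsto x+V$ is injective. The derivative of $V_i$ with respect to $\mathbf X_i$, in a direction $\mathbf H$, is
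\[
(I-\Pi_i)\,\mathbf H\,(\mathbf X_i^\top\mathbf X_i)^{-1}\tilde u_i-\mathbf X_i(\mathbf X_i^\top\mathbf X_i)^{-1}\mathbf H^\top V_i ,
\]
where $\Pi_i$ is the projection on the range of $\mathbf X_i$. As a linear map of $\mathbf H$, it has squared Hilbert--Schmidt norm at most $C(r_d+2d)\rho^2$. Thus the Jacobian matrix $\nabla V$ satisfies $\|\nabla V\|\leq1/2$ and $\|\nabla V\|^2_\HS\leq Cr_d|T_d|\rho^2$. The series of the logarithm gives $\log\det(I+\nabla V)\geq\mathrm{tr}\,\nabla V-\|\nabla V\|_\HS^2$. It follows that the Jacobian determinant, multiplied by the ratio of the Gaussian densities at $x+V$ and at $x$, has logarithm at least
\begin{equation}\label{one}
-\Lambda^{d,k}(u)-Cr_d|T_d|\rho^2,\qquad\textrm{where }\ \Lambda^{d,k}(u)=r_d\sum_i\ip{x_i}{V_i}-\mathrm{tr}\,\nabla V .
\end{equation}
The form $\Lambda^{d,k}$ is linear in $u$. Its coefficients $\Lambda^{d,k}_{ij}$ depend only on the design and on the block $x^{d,k}$, and we set them to $0$ for all pairs that are not edges owned by $T_d$. Put
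\[
\kappa_d=\max_{k\leq J}\ \max_{\theta,\theta'\in\{-1,1\}^{T_d}}\ \sum_{i,j\in T_d,\ i\leq j}\Lambda^{d,k}_{ij}\theta_i\theta'_j ,
\]
with $\kappa_d=0$ if $T_d$ is empty. Grothendieck's inequality says that replacing the products of signs in such a maximum by inner products of vectors of norm at most $1$ multiplies it by at most $2$ (Krivine, 1979). So the array $u'$ of (\ref{newton}) satisfies
\begin{equation}\label{groth}
|\Lambda^{d,k'}(u')|\leq8\kappa_d\rho^2\quad\textrm{for every }k'\leq J .
\end{equation}

Now let $u$ be any array on $E$ with $|u|_i\leq\rho_d\leq c_0/\sqrt d$ for $i\in T_d$, and choose $k_0\leq J$. For each $d$, go through the $J$ blocks of scale $d$, starting with block $k_0$. Move the first block using the restriction of $u$ to the edges owned by $T_d$. Move each later block using the array $u'$ left by the previous one. The bound on the rows is halved each time, so the arrays left at the end have entries at most $2^{-J}\leq M^{-13}$. Add them symmetrically to the corresponding entries of $G$. On $\Omega_0$, this changes the logarithm of (\ref{wish}) by at most $Cr_MM^2M^{-13}\leq1/M$.

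This defines a smooth map $\Psi$ on $\Omega_0$. Each move is injective and depends only on the current block and on earlier ones. So $\Psi$ is injective and has a block triangular Jacobian matrix. Summing (\ref{newton}) over the blocks gives
\begin{equation}\label{shift}
W_{ij}(\Psi\omega)=W_{ij}(\omega)+u_{ij}\quad\textrm{on }E .
\end{equation}
Put $\mathcal L(\omega)=\varphi(\Psi\omega)|\det\nabla\Psi(\omega)|/\varphi(\omega)$. We apply (\ref{one}) to every block and (\ref{groth}) to all blocks but the first of each scale. Summing the geometric series, we get
\begin{equation}\label{logL}
\log\mathcal L\geq-\sum_d\Lambda^{d,k_0}(u)-C_1\sum_d\rho_d^2\big(r_d|T_d|+\kappa_d\big)-\frac1M ,
\end{equation}
with an absolute constant $C_1$.

\medskip

\noindent\textit{Step 3: adaptive queries.} A perturbation is a rule that adds to each answer a number determined by the queries made so far, including the current one. Let $\Pr_\Xi$ be the law of the transcript under a perturbation $\Xi$. Let $\mathcal E$ be a set of designs for each of which Step 2 applies with $u=-\Xi$. From now on, $\Psi$, $\mathcal L$, $T_d$, $\Lambda^{d,k}$ and $\kappa_d$ refer to the design $\mathrm{des}(\omega)$ of the unperturbed run on $\omega$. We denote the transcript of that run by $\mathrm{run}(\omega)$.

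Let $\omega\in\Omega_0$ with $\mathrm{des}(\omega)\in\mathcal E$. By (\ref{shift}) and induction on the queries, the perturbed run on $\Psi\omega$ has transcript $\mathrm{run}(\omega)$. In particular, points with different designs have different images. There are finitely many designs. Changing variables for each of them, we obtain, for any measurable set $\mathcal A$ of transcripts,
\begin{equation}\label{transp}
{\textstyle\Pr_\Xi}(\mathcal A)\geq\E\big[\mathcal L\,\mathbf 1\{\omega\in\Omega_0,\ \mathrm{des}(\omega)\in\mathcal E,\ \mathrm{run}(\omega)\in\mathcal A\}\big].
\end{equation}

\medskip

\noindent\textit{Step 4: a bound on $\kappa_d$.} We apply (\ref{transp}) to auxiliary perturbations. Fix $d$, $k_0$, a nonempty set $T$ of vertices, and $\theta,\theta'\in\{-1,1\}^T$. Put $t=c_1/d$ with $c_1=\min\{c_0/2,1/(4C_1)\}$. Let $\Xi$ add $t\theta_i\theta_j'$ to the answer for $\{i,j\}$ when $i\leq j$ are both in $T$, and $0$ otherwise. Let $\mathcal E$ be the set of designs with $T_d=T$. Step 2 applies with $\rho_d=t\sqrt{2d}$, and with $0$ at the other scales. By (\ref{transp}) and Markov's inequality,
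\[
\Pr\big(\Omega_0,\ T_d=T,\ \log\mathcal L>3\lambda|T|\big)\leq M^{-3|T|}.
\]
There are at most $(4M)^m$ triples $(T,\theta,\theta')$ with $|T|=m$, and at most $C\lambda^2$ pairs $(d,k_0)$. So none of these events occurs on a set $\Omega_1\subset\Omega_0$ with $\Pr(\Omega_0\setminus\Omega_1)\leq C\lambda^2M^{-2}$. For $\omega\in\Omega_1$ and $T_d\neq\emptyset$, take $T=T_d$ and the $k_0,\theta,\theta'$ that attain $\kappa_d$. Since $C_1\rho_d^2\leq t/2$, (\ref{logL}) gives
\[
t\kappa_d\leq\frac t2\big(r_d|T_d|+\kappa_d\big)+3\lambda|T_d|+1 .
\]
Hence $\kappa_d\leq C\lambda d|T_d|$, and
\begin{equation}\label{kap}
\sum_d\big(r_d|T_d|+\kappa_d\big)\leq C\lambda M\quad\textrm{on }\Omega_1 .
\end{equation}

\medskip

\noindent\textit{Step 5: conclusion.} By (\ref{rows}) and (\ref{own}), Step 2 applies to the perturbations $\Theta$ and $-\Theta$ for every design, with $k_0=1$ and $\rho_d^2=1/(N\log^2N)$. Put $\zeta=\sum_d\Lambda^{d,1}(\Theta)$ on $\Omega_1$, and $\zeta=0$ elsewhere. From (\ref{logL}), (\ref{transp}) and (\ref{kap}),
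\begin{equation}\label{pm}
{\textstyle\Pr_{\pm\Theta}}(\mathcal A)\geq e^{-C/\lambda}\,\E\big[e^{\pm\zeta}\,\mathbf 1\{\omega\in\Omega_1,\ \mathrm{run}(\omega)\in\mathcal A\}\big].
\end{equation}
Take for $\mathcal A$ the set of all transcripts and average the two inequalities. This gives $\E(\cosh\zeta-1)\leq e^{C/\lambda}-\Pr(\Omega_1)\rightarrow0$, so $\E\zeta^2\rightarrow0$. Using $e^\zeta\geq1-|\zeta|$ in (\ref{pm}), we find $\Pr_\Theta(\mathcal A)\geq\Pr_0(\mathcal A)-o(1)$ for all $\mathcal A$, where the $o(1)$ depends on $N$ only. This proves (b). \hfill$\Box$

\subsection{Proof of Theorem \ref{t1}}

\noindent An inner product $\ip{\xi_i}{\xi_{i'}}$ takes four kernel evaluations, so Lemma \ref{lemZ} bounds the cost of $Z$. The law $(p_{j\ell})$ is a mixture of three laws, each proportional on $\{j\neq\ell\}$ to a function of $j$ times a function of $\ell$. After $Cs$ operations to form cumulative sums, a pair is drawn in $C\log s$ operations. The observations are drawn by a partial shuffle, at constant cost each. This gives the stated costs.

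By (\ref{tele}), the conditional mean of $Z$ given the data and the pair $(j,\ell)$ is that of $\ip{\xi_1}{\xi_2}$, namely $\{U_j+U_\ell-2\ip{\widehat m_j}{\widehat m_\ell}\}/4$. So $H$ has conditional mean $\Un$ given the data, and $\E(\TN-\Un)^2\leq\E H^2/N$. Given the pair only, the $\xi_i$ are i.i.d. with mean $(m_j-m_\ell)/2$, and Lemma \ref{lemZ} applies. We have $1/\nu\leq g_{j\ell}^2+1/N$ and $q_{j\ell}/p_{j\ell}\leq\min(2,4\beta/g_{j\ell})$. Therefore
\[
\E H^2\leq C\log^6N\sum_{j\neq\ell}q_{j\ell}\Big(\beta g_{j\ell}+\|m_j-m_\ell\|^{4/3}+\frac1N\Big),
\]
and (\ref{mc}) follows from $\sum q_{j\ell}g_{j\ell}=2\beta$ and Jensen's inequality.

Put $N'=N/\log^6N$ and $\varepsilon_1=\beta N'^{-1/2}+N'^{-3/4}$. Then $\beta^2/N'$ and $1/(NN')$ are at most $\varepsilon_1^2$, while $\T^{2/3}/N'\leq\varepsilon_1^{4/3}\T^{2/3}\leq\varepsilon_1(\varepsilon_1+\T)$. Hence
\begin{equation}\label{eps1}
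\E(\TN-\Un)^2\leq C\varepsilon_1(\varepsilon_1+\T).
\end{equation}
Since $\bar\psi=\varepsilon_0+\varepsilon_1$, this bound and Lemma \ref{lemU} give (\ref{mse}). \hfill$\Box$

\subsection{Proof of Theorem \ref{t2}}

\noindent (i) Let $N_1=\lfloor c\alpha N\rfloor$ with $c$ small. By Markov's inequality, $\widetilde\T_{N_1}$ needs more than $N$ evaluations with probability at most $\alpha/2$. In that case, stop and accept. Otherwise, reject when $\widetilde\T_{N_1}>A\psi_1/2$, where $\psi_1=\psi(N_1/\log^6N_1)$. By (\ref{mse}) and Chebyshev's inequality, the level is at most $CA^{-2}$. When $\T\geq A\psi_1$, the probability of accepting is at most $\alpha/2+C(A^{-2}+A^{-1})$. It remains to take $A$ large, depending on $\alpha$, and to note that $\psi_1\leq C\alpha^{-3/4}\psi(N/\log^6N)$.

\bigskip

\noindent (ii) We first show that $\varepsilon^\ast(N)\geq c\varepsilon_0$, by the usual mixture argument. Let $e$ be a unit vector, let $\delta_j=w_j/(4n_j^2\varepsilon_0)\leq1$, and let $\theta_1,\cdots,\theta_s$ be independent fair signs. Under the null hypothesis, every $\mathbb P_j$ is uniform on $\{e,-e\}$. Under the alternative, $\mathbb P_j$ gives mass $(1\pm\theta_j\sqrt{\delta_j})/2$ to $\pm e$. The likelihood ratio of the mixture has second moment
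\[
\prod_j\frac{(1+\delta_j)^{n_j}+(1-\delta_j)^{n_j}}2\leq\prod_j\cosh(n_j\delta_j)\leq e^{1/32}.
\]
So the total variation distance is less than $1/10$, and a test of level $\alpha$ rejects with probability less than $1/5$ under the mixture. For both kernels, $\T$ is a positive constant times
$\sum q_{j\ell}(\theta_j\sqrt{\delta_j}-\theta_\ell\sqrt{\delta_\ell})^2$.
This sum has mean $2\sum_jw_j\delta_j=\varepsilon_0/2$ and never exceeds $\varepsilon_0$. It is therefore at least $\varepsilon_0/4$ with probability at least $1/3$. Power $1-\alpha$ against these alternatives would give a rejection probability of at least $3/10$ under the mixture, which is impossible.

We turn to the terms that depend on the budget. For both kernels, an evaluation is a function of at most three inner products between observations. So we use Lemma \ref{lemH} with $N_2=3N$ queries. Let $f$ have law $\Gamma_{N_2}$, realized in a finite-dimensional subspace, and put $a=a_{N_2}$ and
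\[
\bar f=(2a)^{-1/2}f\,\mathbf 1\{\|f\|^2\leq a\}.
\]
Let $e_1,\cdots,e_s$ be orthonormal vectors orthogonal to that subspace, and now put
\[
\delta_j=\frac1{2a}\Big\{N_2\,(\log N_2)^2\,\min(n_j,2\sqrt{N_2})\Big\}^{-1/2}\leq\frac12 .
\]
Under the null hypothesis, every $\mathbb P_j$ is the law of $\bar f$. Under the alternative, $\mathbb P_j$ is the law of $\bar f+\sqrt{\delta_j}\,e_j$. All these laws are carried by the unit ball.

By Lemma \ref{lemH}(a), with probability tending to $1$ the truncation affects no observation touched by the test. Without truncation, $2a$ times the Gram matrix of the data is $(\ip{f_i}{f_{i'}})$ under the null hypothesis and $(\ip{f_i}{f_{i'}}+\Theta_{ii'})$ under the alternative. Here $\Theta_{ii'}=2a\delta_j$ if both observations belong to sample $j$, and $\Theta_{ii'}=0$ if they belong to different samples. This matrix satisfies (\ref{rows}). By Lemma \ref{lemH}(b), applied for each value of the random seed, no test with budget $N$ has level $\alpha$ and power $1-\alpha$ against this alternative once $N$ exceeds an absolute constant.

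For the linear kernel, $\|m_j-m_\ell\|^2=\delta_j+\delta_\ell$. For the Gaussian kernel, with $\bar f'$ an independent copy of $\bar f$,
\[
\|m_j-m_\ell\|^2=2\big(1-e^{-(\delta_j+\delta_\ell)/2}\big)\,\E e^{-\|\bar f-\bar f'\|^2/2}\geq c(\delta_j+\delta_\ell).
\]
In both cases, since $a\leq C\log^2N$,
\[
\varepsilon^\ast(N)\geq c\sum_jw_j\delta_j\geq\frac c{\log^3N}\Big(\frac\beta{\sqrt N}+\frac1{N^{3/4}}\Big)\geq c\big\{\psi(N\log^6N)-\varepsilon_0\big\}.
\]
Averaging this bound with $\varepsilon^\ast(N)\geq c\varepsilon_0$ completes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{t3}}

\noindent By $(\mathscr A_3)$, the ratio $\sigma/\varepsilon_0$ stays between two positive constants, $\gamma=o(\varepsilon_0)$ and $\varepsilon_1=o(\varepsilon_0)$. If $\T=O(\varepsilon_0)$, then (\ref{eps1}) and Lemma \ref{lemU} give
\[
\TN-\T=2\sum_jw_jU_j^\circ+o_P(\sigma).
\]
The terms $2w_jU_j^\circ$ are independent and centered, and their variances add up to $\sigma^2$. Their fourth moments add up to at most $C\gamma^2\varepsilon_0^2=o(\sigma^4)$. Lyapunov's theorem gives the normal limit.

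Since $\varepsilon_0^2\leq s\gamma^2$ and $N^\ast\geq1$, assumption $(\mathscr A_3)$ forces $n$ and $N$ to tend to infinity. Under $\mathscr H_0$, the terms averaged in $\widehat\sigma^2$ are i.i.d., lie in $[0,4]$ and have mean $\|\mathcal C_1\|^2_\HS$. So $\widehat\sigma/\sigma\rightarrow1$ in probability, and the level tends to $\alpha$. Under any distributions, $\widehat\sigma\leq8\varepsilon_0$. If $\T/\varepsilon_0\rightarrow+\infty$, then (\ref{mse}) shows that $\TN/\T\rightarrow1$ in probability, so the power tends to $1$. \hfill$\Box$

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ahmad, I.A. (1993). Modification of some goodness-of-fit statistics to yield asymptotically normal null distributions. \textit{Biometrika} 80, 466--472.
\item Bach, F., Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. \textit{Adv. Neural Inf. Process. Syst.} 26.
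\item Balogoun, A.S.K., Nkiet, G.M., Ogouyandjou, C. (2018). $k$-sample problem based on generalized maximum mean discrepancy. arXiv preprint.
\item Balogoun, A.S.K., Nkiet, G.M., Ogouyandjou, C. (2020). Asymptotic normality of a generalized maximum mean discrepancy estimator. arXiv preprint.
\item Carrell, A.M., Gong, A., Shetty, A., Dwivedi, R., Mackey, L. (2025). Low-rank thinning. arXiv:2502.12063.
\item Chatalic, A., Letizia, M., Schreuder, N., Rosasco, L. (2025). A scalable Nystr\"om-based kernel two-sample test with permutations. arXiv:2502.13570.
\item Choi, I., Pandey, S., Sarkar, P. (2026). Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470.
\item Davidson, K.R., Szarek, S.J. (2001). Local operator theory, random matrices and Banach spaces. In \textit{Handbook of the Geometry of Banach Spaces}, Vol. I, 317--366. North-Holland.
\item Domingo-Enrich, C., Dwivedi, R., Mackey, L. (2023). Compress then test: powerful kernel testing in near-linear time. \textit{Proc. AISTATS}.
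\item Goldreich, O. (2017). \textit{Introduction to Property Testing}. Cambridge University Press.
\item Gretton, A., Borgwardt, K.M., Rasch, M.J., Sch\"olkopf, B., Smola, A. (2012). A kernel two-sample test. \textit{J. Mach. Learn. Res.} 13, 723--773.
\item Haji-Ali, A.-L., Nobile, F., Tempone, R. (2016). Multi-index Monte Carlo: when sparsity meets sampling. \textit{Numer. Math.} 132, 767--806.
\item Kim, I. (2021). Comparing a large number of multivariate distributions. \textit{Bernoulli} 27, 419--441.
\item Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. \textit{Adv. Math.} 31, 16--30.
\item Pfister, C.-E. (1981). On the symmetry of the Gibbs states in two dimensional lattice systems. \textit{Comm. Math. Phys.} 79, 181--188.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \textit{Ann. Probab.} 22, 1679--1706.
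\item Ramdas, A., Reddi, S.J., P\'oczos, B., Singh, A., Wasserman, L. (2015). Adaptivity and computation-statistics tradeoffs for kernel and distance based high dimensional two sample testing. arXiv:1508.00655.
\item Rhee, C.-H., Glynn, P.W. (2015). Unbiased estimation with square root convergence for SDE models. \textit{Oper. Res.} 63, 1026--1043.
\item Richthammer, T. (2007). Translation-invariance of two-dimensional Gibbsian point processes. \textit{Comm. Math. Phys.} 274, 81--122.
\item Schrab, A., Kim, I., Guedj, B., Gretton, A. (2022). Efficient aggregated kernel tests using incomplete $U$-statistics. \textit{Adv. Neural Inf. Process. Syst.} 35.
\item Strohmer, T., Vershynin, R. (2009). A randomized Kaczmarz algorithm with exponential convergence. \textit{J. Fourier Anal. Appl.} 15, 262--278.
\item Zhan, D., Hart, J.D. (2014). Testing equality of a large number of densities. \textit{Biometrika} 101, 449--464.
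\end{list}}

\end{document}
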